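# Identifying Hidden Feedback Networks from a Single Observed Variable with Generic Gaussian Mixed Effects Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feedback loops and unmeasured variables are two major obstacles to learning causal networks from observational data. We show that variation of edge strengths across subjects can remove both. We study linear structural equation models in which each edge carries a fixed effect and a random effect, with all random effects and errors independent and normal. The graph may contain arbitrary cycles, other than self-loops, and any number of hidden nodes, provided that each hidden node has an observed descendant. We prove that, for almost every parameter value, no other model of this class with at most as many edges produces the same observed distribution, apart from renaming and rescaling the hidden nodes. One observed variable is enough: its marginal distribution determines, in this sense, the whole network upstream of it. No interventions, covariates, repeated measurements or further graphical conditions are required. Because feedback can destroy the moments of the data, the proof works with the differential equation satisfied by the characteristic function and its reduction modulo primes. We also obtain a consistent estimator of the graph when the parameters lie within known bounds.

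**Keywords:** Causal structure discovery, Feedback loops, Latent variables, Random effects, Identifiability

## 1 INTRODUCTION

A linear structural equation model (SEM) describes a causal system by one equation for each node of a directed graph,

$$M_j=\sum_{k\in \mathrm{pa}(j)}\theta_{jk}M_k+\varepsilon_j,\qquad j=1,\dots,p, \tag{1}$$

where pa(j) denotes the parents of node j. In biological systems, the graph often contains feedback loops and only some nodes are measured. The basic question is how much of the graph is determined by the distribution of the measured nodes.

For coefficients shared by all subjects, a principal source of identification is non-Gaussian error. With feedback, it identifies an equivalence class of graphs [1]. With hidden nodes and no feedback, unique identification requires graphical conditions [2]. Uniqueness has also been obtained with hidden confounders when the cycles are disjoint [3]. The most general result known to us is that of Dai et al. [4], who characterize the equivalence class for arbitrary cycles and hidden nodes. They also show that the hidden part can be reduced whenever some set of hidden nodes has fewer than two children outside it. In particular, a single observed variable reveals nothing about its causes in that model.

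Heterogeneity is another source of identification. Differences between environments [5] and effects that vary with a covariate [6] have been used with cycles and confounding, and heteroscedasticity has been used with confounded acyclic graphs [7]. These methods target the relations among observed nodes. Masten [8] studied simultaneous equations with random coefficients, using instruments to identify their marginal distributions.

Li et al. [9] introduced the mixed-effects SEM (mSEM), in which each edge has its own normal random effect. Their identifiability theorem concerns acyclic graphs with every node observed, under a heterogeneity condition on the fixed effects. Their article points beyond that setting in three ways. It attributes random effects to unobserved pathways. It names feedback as a possible reason for two reversed edges in a protein network. It also suggests that random effects perturb a system in much the same way as experiments do.

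In this article, we determine how far such perturbations can take us. For almost every parameter value, we prove that an mSEM with arbitrary cycles and hidden ancestors is the unique mSEM with the fewest edges that fits the observed distribution. This holds even if only one node is observed. Hidden chains, hidden nodes with one child, and loops that pass only through hidden nodes are all recovered. Our distributional assumptions differ from those of [1–4]. Under them, both the equivalence classes and the graphical conditions disappear.

The problem resembles that of recovering a polynomial from the law of its value at a Gaussian vector. That recovery can fail for a single polynomial [10], and the guarantees in [11] use many outputs and their moments. Here there may be one output, the function is rational, and even the first moment may be infinite.

## 2 METHODOLOGY

Let G be a finite directed graph with m edges and no self-loops. Cycles, including two-cycles, are allowed. For subject i, the mSEM is

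$$M_{ij}=\sum_{k\in\mathrm{pa}(j)}(\beta_{jk}+\gamma_{ijk})M_{ik}+\varepsilon_{ij},\qquad \gamma_{ijk}\sim N(0,\sigma_{jk}^2),\quad \varepsilon_{ij}\sim N(0,\sigma^2_{\varepsilon_j}). \tag{2}$$

All random effects and errors are independent, with $\sigma_{jk}\ge0$ and $\sigma_{\varepsilon_j}>0$. Covariates are added in Section 4. We require that (2) have a unique solution with probability one. This is automatic when every $\sigma_{jk}>0$, since the determinant of the system is a nonzero polynomial in the edge coefficients.

We observe a nonempty set O of nodes, once for each subject. The remaining nodes are hidden, and their number is unknown. A hidden node without an observed descendant has no influence on the data, so throughout we consider only models with no such node.

### 2.1 Standardized Parameters

Hidden variables have neither names nor units. We call two models *isomorphic* if one becomes the other after renaming the hidden nodes and multiplying each hidden variable by a nonzero constant. The *standardized parameters* of a model are the 2m numbers

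$$\beta_{jk}\,\sigma_{\varepsilon_k}/\sigma_{\varepsilon_j},\qquad \sigma_{jk}^2\,\sigma^2_{\varepsilon_k}/\sigma^2_{\varepsilon_j}.$$

Isomorphic models have the same graph and the same error variances at observed nodes. Their standardized parameters agree up to sign changes of hidden variables.

### 2.2 Algorithm for Estimating the Network

Fix $c>1$. Let $\mathcal M_a$ be the set of models with at most a edges, with all $|\beta_{jk}|\le c$, and with all standard deviations in $[1/c,c]$.

**Algorithm 1: Sparsest fitting mSEM**

1. Compute the empirical distribution function of the observed nodes from n independent subjects.
2. Find the smallest $a\le n$ for which some model in $\mathcal M_a$ has an observed distribution function within $n^{-1/4}$ of it in the supremum norm.
3. Return any such model. If there is none, return the empty graph.

### 2.3 Rationale and Theoretical Result

Given the edge coefficients, an observed variable is normal, and its variance is a rational function of those coefficients. The tangencies between the level sets of this function and those of the coefficient density trace out an algebraic curve. We show that the observed distribution determines this curve. Points at infinity on the curve then single out the edges leaving the parents of the outcome. Once these edges are identified, we can compute what would happen if they were cut. Each parent then becomes the outcome of a smaller model, and the argument repeats.

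**THEOREM 1.** *Let G be a finite directed graph with m edges and no self-loops. Let O be a nonempty set of observed nodes such that every hidden node has a descendant in O. There is a Lebesgue null set $\mathcal Z_{G,O}\subset\mathbb R^m\times(0,\infty)^m$ with the following property.*

*Consider a model (2) on G with all $\sigma_{jk}>0$ and standardized parameters outside $\mathcal Z_{G,O}$. Every model of the form (2) that has at most m edges and gives the same distribution on O is isomorphic to it.*

*In particular, two models of any sizes, each with positive variances and parameters outside its null set, have the same observed distribution if and only if they are isomorphic.*

In the first assertion, the competing model may have any parameter values, including zero random-effect variances. The proof is given in Supplementary Materials S1–S6.

**COROLLARY 1.** *Suppose that the true model is as in Theorem 1 and belongs to $\mathcal M_m$. With probability one, Algorithm 1 returns the true graph for all large n, and the standardized parameters converge, up to renaming and sign changes of hidden nodes.*

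*Proof.* The empirical distribution function has uniform error $O(\sqrt{\log\log n/n})$ almost surely [12]. The output therefore eventually lies in $\mathcal M_m$. This is a finite union of compact parameter sets, on each of which the distribution is continuous in total variation. Every limit point of the outputs has the true observed distribution, so Theorem 1 applies. ∎

## 3 ANALYTICAL EXAMPLES

**A loop through a hidden node.** Let $M_1=aM_2+\varepsilon_1$ and $M_2=bM_1+\varepsilon_2$, with a and b nondegenerate normal variables. Only

$$M_1=(\varepsilon_1+a\varepsilon_2)/(1-ab)$$

is observed, and $E|M_1|=\infty$. For almost every parameter value, its distribution distinguishes this loop from a chain and from two independent causes. It also determines $\sigma_{\varepsilon_1}$ and the standardized means and variances of a and b, up to a common sign of the means.

**An exceptional set is necessary.** With fixed effects alone, a single observed variable is normal whatever the graph. With random effects alone, take three hidden parents 1, 2, 3 of the outcome and set all variances to one. Add either the edges $2\to1,\ 3\to1$ or the edges $1\to2,\ 1\to3$. In both cases, the variance of the outcome given the coefficients is distributed as

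$$(1+Z_1^2)(1+Z_2^2+Z_3^2)$$

with independent standard normal $Z_i$. Thus neither kind of effect is always sufficient by itself.

**A restriction on competitors is necessary.** Part of any error $\varepsilon_j$ can be written as a new hidden parent with a constant coefficient. Every model therefore has representations of the form (2) with more edges.

## 4 APPLICATIONS TO INTERVENTIONS AND COVARIATE-DEPENDENT NETWORKS

Isomorphic models have the same structural equations up to the units of hidden nodes. Under Theorem 1, the observational distribution therefore determines the distribution that results from fixing any set of nodes or cutting any set of edges. This includes interventions on hidden nodes, expressed in standardized units and up to sign.

The model of [9] replaces $\beta_{jk}$ by $\boldsymbol\beta_{jk}^T\boldsymbol X_i$, where $\boldsymbol X_i$ contains an intercept and is independent of the random effects and errors.

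**COROLLARY 2.** *Fix G and O as in Theorem 1, and fix the distribution of $\boldsymbol X$. For almost every value of the standardized coefficient vectors and variances, any covariate-dependent mSEM with at most m edges and the same law of $(\boldsymbol X,\boldsymbol M_O)$ has the same graph and standardized variances, up to renaming hidden nodes. If the nonconstant covariates have a joint density, the two models are isomorphic.*

*Proof.* Because of the intercept, the linear map from coefficient vectors to fixed effects at a given $\boldsymbol x$ is onto. By Fubini's theorem, for almost every parameter value Theorem 1 applies conditionally on almost every $\boldsymbol x$. This proves the first claim. There are finitely many renamings and sign changes. If a density exists, one of them applies on a set of positive Lebesgue measure, and affine functions that agree on such a set coincide. ∎

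## 5 DISCUSSION

Theorem 1 gives a precise form to the suggestion in [9] that random effects can do the work of experiments. Within the mSEM class, and for almost every parameter value, the sparsest explanation of one marginal distribution is the true upstream network, including its feedback loops.

The result has clear limits. The proof uses normality and independence throughout. The exceptional set is not explicit. We do not exclude a larger competitor that has positive variances but lies in its own exceptional set. Corollary 1 gives no rate of convergence, and Algorithm 1 is an exhaustive search. We expect recovery of a deep network from one variable to require very large samples and to be sensitive to misspecification. How these requirements fall as more nodes are measured remains open.

## SUPPLEMENTARY MATERIALS

The proof draws on three established ideas. The critical equations are those of Euclidean distance problems [13]. The first step of Lemma 1 is a version of the specialization principle for conormal varieties [14]. Section S5 combines Bernstein's holonomic modules [15] with p-curvature and p-supports, as developed by Katz [16], Kontsevich [17] and Bitoun [18].

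We use standard dimension theory for complex algebraic sets. In particular, imposing a equations lowers local dimension by at most a, and the Zariski and Euclidean closures of a constructible set agree.

### S1 Rooted Models

A *rooted model* has nodes $0,1,\dots,p$ and unit error variances. Node 0 has no children and is the only observed node. Section S6 reduces the theorem to this case.

We write $e=jk$ for the edge $k\to j$. Its coefficient is $\theta_e\sim N(\beta_e,s_e)$, and $\psi=(\beta,s)$. Products of edge-indexed vectors are taken coordinatewise. Primes refer to a second model. A vector is *$\mathbb Q$-generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every real vector has this property.

Let $\Theta=(\theta_{jk})$ and define

$$D(\theta)=\det(I-\Theta),\qquad r_k=[(I-\Theta)^{-1}]_{0k},\qquad V=\sum_{k\ge1}r_k^2,\qquad f=V/2.$$

Given θ, we have $M_0\sim N(0,1+V)$. The law of $M_0$ therefore determines

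$$\phi(t;\psi)=E\,e^{tf(\theta)},\qquad t<0,$$

and hence the law of V. The function φ is real analytic in ψ when all $s_e>0$. By dominated convergence, φ and its t-derivatives are continuous at every ψ with $s\ge0$ for which $D\neq0$ almost surely.

**The gradient.** Set $T_0=\tau$ and consider the *T-equations* and *U-equations*

$$T_k=\sum_j\theta_{jk}T_j\quad(k\ge1),\qquad U_j=T_j+\sum_k\theta_{jk}U_k\quad(j\ge1). \tag{3}$$

Put $y_{jk}=T_jU_k$ for every edge $jk$. If $D\ne0$, then $T=\tau r$, and differentiating the matrix inverse gives $y=t\nabla f(\theta)$ with $t=\tau^2$. The two equations at node k imply

$$T_k^2=\sum_j\theta_{jk}y_{jk}-\sum_l\theta_{kl}y_{kl}. \tag{4}$$

**The critical arc.** If $D(\beta)\neq0$, the equation $y=t\nabla f(\beta+sy)$ has a unique analytic solution $y(t)$ with $y(0)=0$. It is algebraic in t, and its Taylor coefficients lie in $\mathbb Q[\beta,s,1/D(\beta)]$. Define

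$$\xi(t)=f(\beta+sy(t)),\qquad F(t)=t\xi(t)-\tfrac12\sum_es_ey_e(t)^2.$$

Thus F is a critical value of $tf-\delta/2$, where $\delta(\theta)=\sum_e(\theta_e-\beta_e)^2/s_e$. Consequently,

$$\partial_tF=\xi,\qquad \partial_{\beta_e}F=y_e,\qquad \partial_{s_e}F=y_e^2/2. \tag{5}$$

Also $\xi(t;\beta,hs)=\xi(ht;\beta,s)$.

**Strong equivalence.** Two rooted models are *strongly equivalent* if $\phi(\cdot\,;\beta,hs)=\phi'(\cdot\,;\beta',hs')$ for every $h>0$. Laplace's method gives

$$\lim_{h\downarrow0}\,-2h\log\phi(-t/h;\beta,hs)=J(t):=\inf_{D(\theta)\ne0}\{\delta(\theta)+tV(\theta)\},\qquad t>0.$$

Coordinates with $s_e=0$ are here held at $\beta_e$ and omitted from δ.

Suppose that $s>0$ and $D(\beta)\ne0$. Since $V\ge0$, for small t the infimum is attained uniquely near β, on the critical arc. Hence, for small $t<0$, we have $F(t)=-J(-t)/2$ and

$$\frac{(\partial_t^a\phi)(t/h;\beta,hs)}{\phi(t/h;\beta,hs)}\longrightarrow\xi(t)^a\qquad(h\downarrow0,\ a\ge0). \tag{6}$$

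Strongly equivalent models thus have the same J, and the same F wherever it is defined.

### S2 A Persistence Lemma

This lemma turns approximate solutions of the critical equations into exact ones. Let $\omega=\sum_e d\theta_e\wedge dy_e$ on $\mathbb C^{2m}$. Given $a_e\in\{0,1\}$, let

$$\kappa_\rho(\theta,y)=(\rho^{a_e}\theta_e,\ \rho^{2-a_e}y_e)_e .$$

**LEMMA 1.** *Let $\Lambda\subset\mathbb C^{2m}$ be an algebraic set defined over $\mathbb Q$, of pure dimension $m+d$, with $\omega^{d+1}=0$ on its smooth locus. Let s be $\mathbb Q$-generic. Suppose that $(su,u)$ is a limit of points of $\kappa_\rho\Lambda$ as $\rho\to0$. Then, for any β and all small $\rho\ne0$, there are points $(\theta,y)\in\kappa_\rho\Lambda$ that satisfy $\theta=\rho\beta+sy$ and tend to $(su,u)$ as $\rho\to0$.*

*Proof.* Let Y be the closure of $\{(\kappa_\rho x,\rho):x\in\Lambda,\ \rho\ne0\}$. It has pure dimension $m+d+1$. Let $Y_0$ be its fiber at $\rho=0$. Since $\kappa_\rho$ multiplies ω by $\rho^2$, we have $\omega^{d+1}\wedge d\rho=0$ on Y.

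We claim that $\omega^{d+1}$ vanishes on every irreducible subvariety $Z\subset Y_0$. Blow up Z in a component of Y containing it, and normalize. Some divisor then dominates Z. Near its general point there are coordinates in which the divisor is $x_1=0$ and ρ is a positive power of $x_1$. Thus $\omega^{d+1}\wedge dx_1=0$, so $\omega^{d+1}$ vanishes on the divisor. The map from the divisor to Z is generically a submersion, which proves the claim.

For a set I of edges, let $Z_I\subset Y_0$ consist of the points with $y_e\ne0$ for $e\in I$ and $\theta_e=y_e=0$ for $e\notin I$. It lies in a symplectic space of dimension $2|I|$. On a subspace of dimension $|I|+b$, the symplectic form has rank at least $2b$. Hence $\dim Z_I\le|I|+d$.

The map $(\theta_e/y_e)_{e\in I}$ on $Z_I$ is defined over $\mathbb Q$, so its fiber over $(s_e)_{e\in I}$ has dimension at most d. Taking the union over I gives $\dim(Y_0\cap\{\theta=sy\})\le d$.

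Every component of $Y\cap\{\theta=\rho\beta+sy\}$ has dimension at least $d+1$, so none lies in $\{\rho=0\}$. This set therefore contains an irreducible curve through $(su,u,0)$ on which ρ is nonconstant. The open mapping theorem completes the proof. ∎

### S3 The Critical Curve

Assume that $m\ge1$ and ψ is $\mathbb Q$-generic. We use the following notation.

- $K=\mathrm{pa}(0)$, and H is the set of nodes outside $K\cup\{0\}$.
- S is the set of edges leaving nodes of K, and R is the set of edges leaving nodes of H.
- C is the Zariski closure of the arc $(y(t),t)$ in $\mathbb C^m\times\mathbb P^1$. It is irreducible.
- $\Lambda_1\subset\mathbb C^{2m}$ is the closure of $\{(\theta,t\nabla f(\theta))\}$, and $\Lambda_2\subset\mathbb C^{2m}\times\mathbb P^1$ is the closure of $\{(\theta,t\nabla f(\theta),t)\}$. Here θ and t are complex and $D(\theta)\neq0$.

**LEMMA 2.** *If $(\beta+sy,y,t)\in\Lambda_2$, then $(y,t)\in C$. If $(\beta+sy,y)\in\Lambda_1$, then every polynomial in y alone that vanishes on the arc vanishes at y.*

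*Proof.* Let $g(y,t)$ vanish on the arc. By expanding its coefficients in a basis over $\mathbb Q(\psi)$ and clearing denominators, we may assume that $g\in\mathbb Q[\beta,s,y,t]$. By genericity, g vanishes on the arc for every parameter value with $D(\beta)\ne0$. If $D(\theta)\ne0$ and t is small, the point $y=t\nabla f(\theta)$ lies on the arc with mean $\theta-sy$. Thus $g(\theta-sy,s,y,t)=0$ identically when $y=t\nabla f(\theta)$. Now take closures, homogenizing in t for the first assertion. ∎

Let $\mathbf 1_e$ denote the unit vector of edge e. The *test vectors* are

$$\mathbf 1_{0k}\quad(k\in K),\qquad \mathbf 1_{jk}\pm \mathrm i\sqrt{s_{jk}/s_{0k}}\;\mathbf 1_{0k}\quad(jk\in S,\ j\ne0).$$

**LEMMA 3.** *If a polynomial $g(y)$ of degree at most a vanishes on the arc, then its homogeneous part of degree a vanishes at every test vector.*

*Proof.* The set $\Lambda_1$ has dimension $m+1$ and is invariant under scaling y. On it, $\omega=df\wedge dt$, so $\omega^2=0$. We apply Lemma 1 with $d=1$ and all $a_e=1$. It suffices to verify its hypothesis for a nonzero multiple u of each test vector. Lemma 2 then supplies zeros y of g with $\rho y\to u$, and the claim follows.

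For $\mathbf 1_{0k}$, take $\theta_{0k}=1/\rho$, all other coefficients zero, and $t=1/s_{0k}$. Then $\rho y=\mathbf 1_{0k}/s_{0k}$.

For $e=jk\in S$ with $j\ne0$, choose a simple path $j=v_0\to\dots\to v_L$ whose only node in K is $v_L$. We allow $L=0$, and we allow $v_L=k$. Let $\epsilon\downarrow0$ and $\rho=\epsilon^{3/2}$. Fix either square root τ of $-s_e/s_{0k}$, and construct a solution of (3) as follows.

- Give each path edge the coefficient $1/\epsilon$. Put $T_{v_a}=\epsilon^a$ and $U_k=\rho$.
- If $v_L\ne k$, put $T_k=\rho$, $U_{v_L}=0$ and $\theta_{0v_L}=\epsilon^L/\tau$.
- For $a=L-1,\dots,0$, put $U_{v_a}=\epsilon(U_{v_{a+1}}-\epsilon^{a+1})$.
- Put $\theta_e=(U_j-1)/\rho$ and $\theta_{0k}=(T_k-\theta_e)/\tau$.

Apart from $T_0=\tau$, all remaining coefficients and node values are zero. Equations (3) hold by substitution. The determinant is 1 or $1-\theta_e\epsilon^{-L}$, so it is nonzero.

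We have $U_l=O(\epsilon^2)=o(\rho)$ for $l\ne k$, and $T_l=o(1)$ for $l\notin\{0,j\}$. Therefore

$$\rho\theta\to-\mathbf 1_e+\tau^{-1}\mathbf 1_{0k},\qquad y/\rho\to\mathbf 1_e+\tau\mathbf 1_{0k}.$$

Multiply y by $-1/(s_e\rho^2)$. Then $(\rho\theta,\rho y)\to(su,u)$ with $u=-(\mathbf 1_e+\tau\mathbf 1_{0k})/s_e$. ∎

We next treat the edges in R. Call $E\subset R$ *admissible* if the head of each of its edges has a path to K within E, possibly of length zero. The set R is admissible.

Let $N(E)$ be the set of complex $(\theta,T,U)$ satisfying the following conditions: θ is supported on E, $D(\theta)\ne0$, $U=0$ on K, all U-equations hold, and the T-equations hold on H. The value $T_0$ plays no role and is omitted. Let $\Lambda(E)$ be the closure of the image of $N(E)$ under $(\theta_e,y_e)_{e\in E}$. It is defined over $\mathbb Q$ and is invariant under scaling y.

Both sets have pure dimension $|E|$, and $\omega=0$ on $\Lambda(E)$. Indeed, the U-equations determine T, leaving $|H|$ equations in $(\theta,U_H)$. Every component of $N(E)$ thus has dimension at least $|E|$. The map to $(\theta,y)$ has finite fibers, because (4) determines $T_H$ up to signs and $D\ne0$ then determines $U_H$. Finally, $\sum_jT_j^2=T^{\top}(I-\Theta)U=0$ on $N(E)$. Differentiating gives

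$$0=T^\top dT=-\sum_ey_e\,d\theta_e.$$

Hence $\omega=0$ on the image, which has dimension at most $|E|$.

**LEMMA 4.** *Let E be admissible and let $(\beta_e,s_e)_{e\in E}$ be $\mathbb Q$-generic. The vectors $(y_e,y_e^2)_{e\in E}$ with $(\beta+sy,y)\in\Lambda(E)$ span $\mathbb C^{2|E|}$.*

*Proof.* We use induction on $|E|$, the empty case being trivial. Automorphisms of $\mathbb C$ act transitively on $\mathbb Q$-generic vectors, so it suffices to prove the claim for one such vector.

*Choice of an edge.* All paths and children below refer to E. We choose $e=jk$ and a simple path $P_1$ from j, distinguishing three cases.

1. No node has two children. Then E is a forest. Let k have a child j and no parent, and let $P_1$ lead from j to K.
2. A node k has at least two children, all of which reach K while avoiding k. Let $P_1$ be a shortest such path from any child, and let j be its first node.
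3. A node k has at least two children, and some cannot reach K while avoiding k. Take a shortest path to k from any child of the latter kind. Let j be its first node, and let $P_1$ be this path without k. Also choose a simple path $P_2$ from a child of k to K that avoids k. It is disjoint from $P_1$.

In every case, $E\setminus\{e\}$ is admissible, and j is the only child of k on $P_1$.

*Two new solutions.* Give the successive nodes of $P_1$ the T-values $1,\epsilon,\epsilon^2,\dots$. Give each node of $P_2$, if present, the T-value $\epsilon^2$. Put

$$T_k=U_k=\pm\mathrm i\Big(\sum_{l\in P_1\cup P_2}T_l^2\Big)^{1/2}.$$

On each of these paths $x_0,\dots,x_L$, put

$$U_{x_a}=-\frac{\sum_{b>a}T_{x_b}^2}{T_{x_a}},\qquad \theta_{x_{a+1}x_a}=\frac{T_{x_a}}{T_{x_{a+1}}},\qquad \theta_{x_0k}=-\frac{\sum_{b\ge0}T_{x_b}^2}{T_{x_0}T_k}.$$

In case 3, the edge from the last node $x_L$ of $P_1$ to k receives the coefficient $T_{x_L}/T_k$. All other values are zero.

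Substitution verifies the equations of $N(E)$. A cycle occurs only in case 3. The product of its coefficients is $\sum_{P_1}T_l^2/\sum_{P_1\cup P_2}T_l^2\ne1$, so $D\ne0$ in all cases.

As $\epsilon\downarrow0$, both $\theta_e$ and $y_e$ tend to $\pm\mathrm i$, with the same sign. Every other edge has $\theta=O(1/\epsilon)$ and $y=O(\epsilon^2)$. For edges leaving k, the last estimate uses the choice of $P_1$.

Put $\rho=\epsilon^{3/2}$ and multiply y by $1/(s_e\rho^2)$. Apply Lemma 1 with $d=0$, with $a_e=0$, and with all other exponents equal to 1. For all small ρ, the system in which $(\beta_e,s_e)$ is replaced by $(\rho\beta_e,\rho^2s_e)$ has two solutions with

$$\rho^2y_e\to\pm\mathrm i/s_e,\qquad \rho y_{\tilde e}\to0\quad(\tilde e\ne e). \tag{7}$$

We take ρ rational, so that the parameters remain $\mathbb Q$-generic.

*The old solutions.* By dimension and genericity, the solutions for $E\setminus\{e\}$ are finite in number and come from $N(E\setminus\{e\})$. By induction, $2|E|-2$ of them give a basis. They are isolated solutions, at $\rho=0$, of the square system in $(\theta,U_H)$ for E. They therefore persist for small ρ, with $y_e$ bounded.

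*Spanning.* Suppose that, along a sequence $\rho\to0$, a nonzero linear form annihilates all solution vectors. Let a and b be its coefficients of $y_e$ and $y_e^2$. The old solutions show that all other coefficients are $O(\max(|a|,|b|))$. We may thus normalize $\max(|a|,|b|)=1$. By (7),

$$ac_\pm+b\rho^{-2}c_\pm^2\to0,\qquad\text{where } c_\pm\to\pm\mathrm i/s_e.$$

This forces $a\to0$ and $b\to0$, a contradiction. ∎

Let W be the real span of the functions $y_e$ and $y_e^2$ on C.

**PROPOSITION 1.** *These 2m functions are linearly independent. The elements of W that are constant on $C\cap\{t=\infty\}$ form exactly the subspace $W_S=\mathrm{span}\{y_e,y_e^2:e\in S\}$.*

*Proof.* A point of C with $t=\infty$ is a limit of points of C with t finite and $D\ne0$. These give solutions of (3) with $\theta=\beta+sy$, with y bounded and $\tau\to\infty$. By (4), $T_l$ is bounded for $l\ge1$. For $k\in K$, we get $U_k=y_{0k}/\tau\to0$, and the T-equation at k gives $\theta_{0k}\to0$. Every such point therefore satisfies

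$$y_{0k}=-\beta_{0k}/s_{0k},\qquad y_{jk}=0\qquad(k\in K,\ j\ne0). \tag{8}$$

Conversely, take a point of $N(R)$. Give the edges $jk\in S$ with $j\ne0$ any coefficients for which $D\neq0$, and choose any numbers $y_{0k}$. Put $U_k=\epsilon y_{0k}$ on K, define T by the U-equations, and impose the T-equations on H. The solution set in $(\theta_R,U_H,\epsilon)$ has local dimension at least $|R|+1$, whereas its slice $\epsilon=0$ is locally $N(R)$. The chosen point is thus a limit of solutions with $\epsilon\neq0$.

Setting $\tau=1/\epsilon$ and $\theta_{0k}=\epsilon(T_k-\sum_{j\ne0}\theta_{jk}T_j)$ completes these to solutions of (3). Their limit lies in $\Lambda_2$ and has $t=\infty$, $\theta_{0k}=0$ and $y_{jk}=0$ for $k\in K$, $j\ne0$. Take closures and apply Lemma 2. It follows that every solution $y_R$ in Lemma 4, completed by (8), is a point of $C\cap\{t=\infty\}$. One of these solutions is $y_R=0$.

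By (8), elements of $W_S$ are constant on this fiber. If any combination of the $y_e$ and $y_e^2$ is constant there, its R-part vanishes at $y_R=0$ and hence at all solutions. By Lemma 4, all its R-coefficients are zero.

In particular, a linear relation can involve only edges in S. Lemma 3 shows first that its quadratic coefficients vanish and then that its linear coefficients vanish. ∎

By (5), Proposition 1 implies that some 2m Taylor coefficients of F have a nonsingular Jacobian at ψ.

### S4 Rigidity under Strong Equivalence

**PROPOSITION 2.** *Let Φ be a real analytic local diffeomorphism from an open box of parameters for a rooted graph G to parameters for a rooted graph G′, with all variances positive. Suppose that ψ and Φ(ψ) are always strongly equivalent. Then, under a bijection of edges, Φ has the form $\beta'_e=\lambda_e\beta_e$, $s'_e=s_e$, with constants $\lambda_e=\pm1$.*

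*Proof.* We use induction on m. The case $m=0$ is trivial.

*Step 1: matching the edges in S.* For almost every ψ, both ψ and Φ(ψ) are $\mathbb Q$-generic. Differentiating $F(t;\psi)=F'(t;\Phi(\psi))$ and using (5) gives $W=W'$ as spaces of functions of t. Thus y′ is a polynomial function of y on the arc, and conversely. These maps identify C with C′ and preserve t. Proposition 1 gives $W_S=W'_{S'}$.

For $i\in S'$, we may therefore write

$$y_i'=\sum_{e\in S}(a_{ie}y_e+b_{ie}y_e^2),\qquad (y_i')^2=\sum_{e\in S}(c_{ie}y_e+B_{ie}y_e^2)$$

with real coefficients. Square the first identity and subtract the second. By Lemma 3, $\sum_eb_{ie}u_e^2=0$ at every test vector u, so all $b_{ie}=0$. A second application gives

$$\Big(\sum_ea_{ie}u_e\Big)^2=\sum_eB_{ie}u_e^2.$$

Use first the vectors $\mathbf 1_{0k}$, and then average over the two signs in the other test vectors. This yields $B_{ie}=a_{ie}^2\ge0$.

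Exchanging the models shows that $B^{-1}$ is also nonnegative. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. After matching S′ with S, we thus have $y_e=\lambda_ey_e'$.

By (5) and linear independence, varying $\beta_e$ changes only $\beta'_e$, at rate $\lambda_e$. Varying $s_e$ changes only $s_e'$, at rate $\lambda_e^2$. One matching applies on a set of positive measure, so by analyticity these derivative identities hold throughout the box. Since $\lambda_e=\partial\beta_e'/\partial\beta_e$ is free of $s_e$ and $\lambda_e^2=\partial s_e'/\partial s_e$ is free of $\beta_e$, integration gives

$$\beta_e'=\lambda_e\beta_e+\mu_e,\qquad s_e'=\lambda_e^2s_e+\nu_e\qquad(e\in S). \tag{9}$$

Here $\lambda_e\ne0$, $\mu_e$, $\nu_e$ and $\psi'_{R'}$ depend only on $\psi_R$. The map $\psi_R\mapsto\psi'_{R'}$ is a local diffeomorphism.

Fix $\psi_R$. By analytic continuation, strong equivalence holds under (9) for every $\beta_S$ and every $s_S$ for which both models have positive variances. By continuity, it also holds at the boundary values used below, where $D\neq0$ almost surely.

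*Step 2: the edges into node 0.* If θ stays bounded and $V\to0$, the T-equations give $\theta_{0k}\to0$ for all k. Conversely, $V=0$ when all $\theta_{0k}=0$. Hence

$$\lim_{t\to\infty}J(t)=\sum_{k\in K}\beta_{0k}^2/s_{0k}.$$

Compare this function of $(\beta_S,s_S)$ in the two models. The edges into 0 must correspond, and $\mu_e=\nu_e=0$ on them. We identify K′ with K accordingly.

*Step 3: the other edges in S.* Fix $k\in K$. The identity $\theta_{0k}=r_k-\sum_{j\ne0}\theta_{jk}r_j$ and the Cauchy–Schwarz inequality give

$$V\ge\theta_{0k}^2\Big/\Big(1+\sum_{j\ne0}\theta_{jk}^2\Big). \tag{10}$$

For a bound in the other direction, fix the coefficients of the edges leaving k, with $|\theta_{jk}|\ge1$ for some $j\ne0$. Take the path $v_0,\dots,v_L$ from Lemma 3, with coefficients $1/\epsilon$, and put $r_{v_a}=c\epsilon^a$. If $v_L\neq k$, put $\theta_{0v_L}=c\epsilon^L$ and $r_k=0$. Set all other coefficients to zero. The equation at k holds with $c=-\theta_{0k}/(\theta_{jk}+O(\epsilon))$. For small ε, we have $D\ne0$ and

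$$V=\theta_{0k}^2\,\theta_{jk}^{-2}\,(1+O(\epsilon)). \tag{11}$$

Now let $s_{0k}=0$ and $\beta_{0k}\ne0$, keeping all other variances positive. Write $s^*=\max_{j\ne0}s_{jk}$, with $s^*=0$ if k has no other child. We claim that

$$\lim_{t\to\infty}4t/J(t)^2=s^*/\beta_{0k}^2. \tag{12}$$

If $s^*=0$, this follows from (10). Otherwise, for any $\eta>0$,

$$1+\sum_{j\ne0}\theta_{jk}^2\le(1+\eta)s^*\delta+O_\eta(1).$$

Thus (10) gives $J(t)\ge(2-o(1))|\beta_{0k}|\sqrt{t/s^*}$. The matching upper bound follows from (11) with $\theta_{jk}=(ts^*\beta_{0k}^2)^{1/4}$ on a maximizing edge and $\epsilon=t^{-1/8}$.

Apply (12) in both models and let one variance $s_e$ at a time grow large. It follows that the edges leaving k correspond, with $\nu_e=0$ and $\lambda_e^2=\lambda_{0k}^2$.

We may now make all edges leaving k deterministic in both models, with $\beta_{0k}=1$. By (10) and (11),

$$1/\operatorname{ess\,inf}V=\beta_{jk}^2+O(1)\qquad(\beta_{jk}\to\infty).$$

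In the second model, this quantity is $(\beta_{jk}+\mu_{jk}/\lambda_{jk})^2+O(1)$. Hence $\mu_{jk}=0$. Finally, set $\beta_{jk}=0$ for all $j\ne0$. The two essential infima are 1 and $\lambda_{0k}^2$. Thus $\lambda_e=\pm1$ and $\mu_e=\nu_e=0$ for every $e\in S$.

*Step 4: induction.* For $k\in K$, let $G_k$ consist of the nodes that reach k through R, together with the edges of R between them. This graph is rooted at k and has fewer edges than G.

Make all edges in S deterministic, with $\theta_{0k}=1$ and all other values zero. Then $V=1+V_k$, where $V_k$ is the function V of $G_k$. The same holds in the second model, so the models on $G_k$ and $G'_k$ are strongly equivalent.

Their functions F coincide. By Proposition 1, each is generically an immersion in its own parameters. Hence the two maps taking $\psi_R$ to the parameters of $G_k$ and of $G_k'$ are submersions with the same kernel. They induce a local diffeomorphism between these parameter spaces, to which the induction hypothesis applies.

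Every edge of R belongs to some $G_k$. Thus every edge of G has a partner with the same variance and the same mean up to sign. This assignment is injective, and the numbers of edges are equal. ∎

**LEMMA 5.** *The bijection in Proposition 2 is induced by a graph isomorphism fixing 0. Moreover, $\lambda_{jk}=\chi_j\chi_k$ for signs $\chi_j$ with $\chi_0=1$.*

*Proof.* Equality of $\xi(0)$ gives $V(\theta)=V'(\lambda\theta)$ on an open set, and hence identically. The power series $1+V$ is the sum of the monomials of all ordered pairs of walks to 0 with a common starting node.

Identify sets of edges with their indicator vectors, and let $\partial(k\to j)=[k]-[j]$. The monomial $\theta^{2P}$ occurs exactly when the edge set P forms a trail to 0. Indeed, if it occurs, P is connected and $\partial P=[k]-[0]$ for some k, so Euler's criterion applies. For two such trails, applying ∂ shows that $\theta^{P+Q}$ occurs exactly when they have the same starting node.

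The two graphs therefore have the same trails, grouped in the same way by starting node. This gives a bijection of nodes. For $e=jk$, take a simple path P from j to 0. Then $P+e$ is a trail from k, and $\partial e=\partial(P+e)-\partial P$ shows that the endpoints of e correspond.

All coefficients of both series are nonnegative. Hence $\prod_{e\in P}\lambda_e$ depends only on the starting node k of P. Call it $\chi_k$. Comparing P with $P+e$ gives $\lambda_{jk}=\chi_j\chi_k$. ∎

### S5 From Equal Distributions to Strong Equivalence

We use three published facts.

**(A)** Consider a module over the Weyl algebra in a variables, in characteristic zero. If it has an exhaustive filtration compatible with total degree whose i-th space has dimension $O(i^a)$, then it is holonomic. A holonomic module has finite length. It becomes finite dimensional over the rational function field when all nonzero polynomials in the variables are inverted [15, 19].

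**(B)** If ∂ is a derivation of a commutative ring of prime characteristic ℓ and g is an element of that ring, then $(\partial+g)^\ell=\partial^\ell+g^\ell+\partial^{\ell-1}(g)$ as operators. This is Jacobson's formula; see [16].

**(C)** If a domain $\mathcal A$ is finitely generated over a subring $\mathcal A_0$, there is a nonzero $c\in\mathcal A_0$ such that every homomorphism from $\mathcal A_0$ to an algebraically closed field that does not annihilate c extends to $\mathcal A$ [20, Proposition 5.23].

For $P=\sum c_{ab}t^a\xi^b$ in characteristic ℓ, write

$$P^{[\ell]}=\sum c_{ab}^\ell\, t^{a\ell}\partial_t^{b\ell}.$$

This defines a ring homomorphism into the central differential operators.

We say that $P\in\mathbb C[t,\xi]$ *bounds* a nonzero operator $L\in\mathbb C[t]\langle\partial_t\rangle$ if their coefficients lie in a finitely generated ring $\mathcal A\subset\mathbb C$ with the following property. Under every homomorphism from $\mathcal A$ to a field of characteristic $\ell>0$, the image of L is nonzero and is a right factor of $P^{[\ell]}$, with rational functions of t allowed as coefficients.

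We may always enlarge $\mathcal A$ to preserve finitely many identities and nonzero determinants. This gives the following rules.

- A bound for L bounds every right factor of L.
- Multiples and greatest common divisors of bounds, taken in $\mathbb C(t)[\xi]$ with denominators cleared, are bounds.
- A common bound for finitely many operators bounds their least common left multiple.
- The relation is preserved by automorphisms of $\mathbb C$.

**LEMMA 6.** *For every rooted model, including those with some $s_e=0$, there are nonzero L and P with coefficients in $\mathbb Q(\psi)$ such that $L\phi=0$ and P bounds L. At $\mathbb Q$-generic parameters, P can be taken to be a fixed polynomial $P_G\in\mathbb Z[\beta,s,t,\xi]$ that is homogeneous for the weights*

$$\mathrm{wt}(s_e)=1,\qquad\mathrm{wt}(t)=-1,\qquad\mathrm{wt}(\beta_e)=\mathrm{wt}(\xi)=0. \tag{13}$$

*Proof.* We first treat the parameters as indeterminates, and introduce a further indeterminate α.

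*The operator.* On $\mathcal E=\mathbb Q(\alpha,s)[\theta,t,1/D]$, define the commuting operators

$$\nabla_e=\partial_e+t\,\partial_ef+\alpha\,\partial_eD/D,\qquad \nabla_t=\partial_t+f,$$

where $\partial_e=\partial/\partial\theta_e$. Together with θ and t, they make $\mathcal E$ a module over the Weyl algebra in $m+1$ variables. For large c, the spaces $\{g/D^{3i}:\deg g\le ci\}$ form a filtration as in (A). Hence $\mathcal E$ is holonomic.

The descending chain of submodules generated by $D,D^2,\dots$ stabilizes. Thus $D^a=Q(\alpha)D^{a+1}$ for some a and some Weyl operator Q. Conjugation by a power of D shifts α in $\nabla_e$, so

$$D^{a+i}=Q(\alpha+i)D^{a+i+1}\qquad\text{for all } i\in\mathbb Z. \tag{14}$$

Put $b_e=\theta_e-s_e\nabla_e$. Then $(b,t;\nabla_e,\nabla_t)$ is another system of Weyl generators, obtained by a linear change. Invert all nonzero polynomials in $(b,t)$, and write β for the action of b. By (A), we obtain a finite dimensional space $\mathcal H$ over $\mathbb Q(\alpha,\beta,s,t)$.

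Let $\mathbf L$ be an operator in $\nabla_t$ of least order that annihilates the class of 1 in $\mathcal H$. After multiplication by a polynomial, it has integer polynomial coefficients and annihilates 1 in $\mathcal E$.

For $s>0$, $t<0$ and α large relative to the pole orders involved, consider the functional $g\mapsto E[g|D|^\alpha e^{tf}]$. Gaussian integration by parts shows that it turns $b_e$ into multiplication by $\beta_e$. It also turns $\nabla_t$ into $\partial_t$. Hence

$$\mathbf L\,E[|D|^\alpha e^{tf}]=0 \tag{15}$$

for large α, and by analyticity for all $\alpha>0$.

*The polynomial.* Counting transcendence degrees gives a nonzero integer polynomial $\mathbf P$ with

$$\mathbf P\Big(\alpha,\ \big(\theta_e-s_e(t\,\partial_ef+\alpha\,\partial_eD/D)\big)_e,\ s,\ t,\ f\Big)=0. \tag{16}$$

Indeed, its $2m+3$ arguments are functions of $2m+2$ variables. We may take $\mathbf P$ homogeneous for (13), with $\mathrm{wt}(\alpha)=-1$.

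Let ℓ be an odd prime. Modulo ℓ, we have $\partial_e^\ell=0$. Applying (B) to the operator $D^{-1}\circ\partial_e\circ D$ gives $\partial_e^{\ell-1}(\partial_eD/D)=-(\partial_eD/D)^\ell$. Further applications give

$$\nabla_e^\ell=(t\,\partial_ef)^\ell+(\alpha^\ell-\alpha)(\partial_eD/D)^\ell,\qquad b_e^\ell=\theta_e^\ell-s_e^\ell\nabla_e^\ell,\qquad \nabla_t^\ell=f^\ell .$$

By (16), the operator $\mathbf P_\ell=\mathbf P(\alpha^\ell-\alpha,b^\ell,s^\ell,t^\ell,\nabla_t^\ell)$ therefore sends 1 into $\ell\mathcal E_0$, where $\mathcal E_0=\mathbb Z[\tfrac12,\alpha,s,\theta,t,1/D]$.

Extend the classes $\nabla_t^i1$, for $i<\operatorname{ord}\mathbf L$, to a basis of $\mathcal H$. Consider its span over the localization of $\mathbb Z[\alpha,\beta,s,t]$ at the ideal $(\ell)$. For all large ℓ, this lattice is stable under $\nabla_t$, $\nabla_e$ and $\theta_e=b_e+s_e\nabla_e$. The denominators of all the operators $Q(\alpha+i)$ are also nonzero modulo ℓ. By (14), the lattice contains the image of $\mathcal E_0$.

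It follows that the remainder of $\mathbf P_\ell$ on right division by $\mathbf L$ vanishes modulo ℓ. After clearing denominators,

$$c\,\mathbf P(\alpha^\ell-\alpha,\beta^\ell,s^\ell,t^\ell,\partial_t^\ell)=Q_\ell\mathbf L \tag{17}$$

in $\mathbb F_\ell[\alpha,\beta,s,t]\langle\partial_t\rangle$, where c is a nonzero polynomial.

*Specialization.* Expand $\mathbf L$ and $\mathbf P$ in α and in the deviations of $(\beta,s)$ from the given parameter value. Let L and P be their lexicographically lowest nonzero coefficients, taking α first. In (15), divide by the corresponding powers and let these variables decrease to zero in turn. This gives $L\phi=0$.

Lowest coefficients multiply, because the Weyl algebra has no zero divisors. Let $\mathcal A$ contain the given parameters and the inverses of the excluded primes and of all nonzero coefficients of L and P. Taking lowest coefficients in (17) shows that P bounds L. At a $\mathbb Q$-generic parameter, P is the lowest coefficient of $\mathbf P$ in α, which is homogeneous. ∎

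Call ψ *typical* if it is $\mathbb Q$-generic and has the following property: every operator in $\mathbb Q[\beta,s,t]\langle\partial_t\rangle$ that annihilates $\phi(\cdot\,;\psi)$ annihilates φ at all parameters with $s>0$. There are countably many such operators and φ is analytic, so almost every ψ is typical.

**LEMMA 7.** *Let ψ be typical and suppose that $\phi(\cdot\,;\psi)=\phi'(\cdot\,;\psi')$ for another rooted model. Let P′ be the polynomial of Lemma 6 for that model. Then $P'(t,\xi(t;\psi))=0$.*

*Proof.* Let Π be the minimal polynomial of $\xi(t)$ over $\mathbb C(t)$. Since $\xi\in\mathbb Q(\psi)[[t]]$, it is defined over $\mathbb Q(\psi)$. We regard it as a primitive element of $\mathbb Z[\beta,s,t,\xi]$. Write $P_G=\Pi^aP_1$, with $a\geq0$ and $P_1$ coprime to Π. As a factor of $P_G$, the polynomial $P_1$ is homogeneous.

Suppose that Π does not divide P′. Let $L_1$ be an operator of least order over $\mathbb C(t)$ that annihilates φ. It is a right factor of both operators from Lemma 6, so $P_G$ and P′ both bound it. Their greatest common divisor divides $P_1$. Hence $P_1$ bounds $L_1$.

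The conjugates of $L_1$ under $\mathrm{Aut}(\mathbb C/\mathbb Q(\psi))$ are right factors of L and are bounded by $P_1$. Their least common left multiple $L_2$ is thus that of finitely many of them, and is bounded by $P_1$. Its monic form is invariant under these automorphisms, so we may take $L_2\in\mathbb Z[\beta,s,t]\langle\partial_t\rangle$.

By typicality, $L_2\phi=0$ at all parameters. By (C), for all large ℓ there is an identity

$$cP_1^{[\ell]}=QL_2 \tag{18}$$

in $\mathbb F_\ell[\beta,s,t]\langle\partial_t\rangle$, with c a nonzero polynomial.

Give $\partial_t$ weight zero. Define the symbol of an operator as its part of lowest weight under (13), with $\partial_t$ replaced by ξ. The commutator $[\partial_t,t]=1$ has higher weight than $t\partial_t$, so symbols multiply as commuting polynomials.

Evaluate $L_2\phi=0$ at $(t/h;\beta,hs)$ and use (6). The symbol of $L_2$ vanishes at $\xi(t)$, and is therefore divisible by Π. Taking symbols in (18) shows that Π divides $P_1^\ell$ in $\mathbb F_\ell(\beta,s,t)[\xi]$ for all large ℓ. This is impossible, because Π and $P_1$ remain coprime, and Π keeps its positive degree, modulo all large primes. ∎

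**PROPOSITION 3.** *For almost every ψ, the following holds. If a rooted model with $m'\le m$ edges and parameter ψ′ has the same observed distribution, then $\psi'=\Phi(\psi)$ for a map Φ that satisfies the hypotheses of Proposition 2.*

*Proof.* Let ψ be typical. By Lemma 7, the Taylor coefficients of $\xi(t;\psi)$ are algebraic over $\mathbb Q(\psi')$. By Proposition 1, 2m of them are algebraically independent. Hence $m'=m$, the vector ψ′ is $\mathbb Q$-generic, and each of ψ and ψ′ is algebraic over the other. In particular, all $s_e'>0$.

Apply the implicit function theorem to the minimal polynomials of the coordinates of ψ′. It gives a real analytic map Φ with $\Phi(\psi)=\psi'$, algebraic over $\mathbb Q(\beta,s)$ and defined on a box with rational corners. A nonzero function that is algebraic over $\mathbb Q(\beta,s)$ cannot vanish at a $\mathbb Q$-generic point. Therefore all rational relations between ψ and ψ′ hold identically for Φ. The coordinates of Φ are algebraically independent, so its Jacobian is nonsingular at ψ for the same reason.

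There are only countably many choices of G′, box and Φ. For each choice with positive variances, the set on which $\phi=\phi'\circ\Phi$ is either the whole box or a null set, by analyticity. Exclude all these null sets. We may then assume that the distributions agree throughout the box.

Shrink the box so that Φ is a diffeomorphism, $D(\beta)\neq0$, the map $\psi\mapsto\xi(\cdot\,;\psi)$ is injective, and $P_{G'}(\Phi(\psi);\cdot,\cdot)\ne0$. The relation from Lemma 7,

$$P_{G'}(\Phi(\psi);t,\xi(t;\psi))=0,$$

holds throughout the box, since each of its Taylor coefficients is a rational relation.

Fix any ψ in the box and write $\Phi(\psi)=(\beta',s')$. For h near 1, put $\psi_h=\Phi^{-1}(\beta',hs')$. By homogeneity, $\xi(t/h;\psi_h)$ is a root of the fixed polynomial $P_{G'}(\beta',s';t,\cdot)$. There are finitely many roots, and the Taylor coefficients vary continuously with h. Hence

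$$\xi(t;\psi_h)=\xi(ht;\psi)=\xi(t;\beta,hs).$$

Injectivity gives $\psi_h=(\beta,hs)$. Thus $\phi(\cdot\,;\beta,hs)=\phi'(\cdot\,;\beta',hs')$ for h near 1, and by analyticity for all $h>0$. ∎

### S6 Proof of Theorem 1

Propositions 2 and 3 and Lemma 5 prove the first assertion for rooted models.

For general O, attach to both models the same artificial outcome

$$M_0=\sum_{o\in O}\theta_{0o}M_o+\varepsilon_0,\qquad\theta_{0o}\sim N(b_o,c_o),\quad\varepsilon_0\sim N(0,1),$$

with all new variables independent. The two outcomes have the same distribution. Dividing each variable by its error standard deviation gives two rooted models, each with $|O|$ additional edges. In the first model, the new edge from o has mean $b_o\sigma_{\varepsilon_o}$ and variance $c_o\sigma^2_{\varepsilon_o}$.

By Fubini's theorem, there is a null set $\mathcal Z_{G,O}$ outside which the rooted result applies for almost every $(b,c)$. Choose such a pair with all $b_o\ne0$ and with $c_o\sigma^2_{\varepsilon_o}\ne c_{\tilde o}\,\sigma'^2_{\varepsilon_{\tilde o}}$ whenever $o\neq\tilde o$.

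The resulting graph isomorphism permutes O and preserves the variances of the new edges. It must therefore fix each observed node, and $\sigma'_{\varepsilon_o}=\sigma_{\varepsilon_o}$. Comparing the means of the new edges gives $\chi_o=1$. Remove node 0 and undo the standardization. The original models then differ only by renaming and rescaling hidden nodes.

For the last assertion, apply the first to whichever model has at least as many edges as the other. Isomorphic models have the same observed distribution by definition. ∎
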